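\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\KL}{\mathsf{KL}}
\newcommand{\DTC}{\mathrm{DTC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\MASK}{\mathrm{MASK}}
\newcommand{\REMASK}{\mathrm{REMASK}}
\newcommand{\LSE}{\mathcal{L}_{\mathrm{SE}}}
\newcommand{\escore}{\varepsilon_{\mathrm{score}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\title{A short proof of adaptive sampling for uniform and\\
remasking discrete diffusion models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete diffusion models update many tokens at once, at the price of ignoring
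the dependence between simultaneous updates. Dmitriev, Huang and Wei proved that,
for the uniform and remasking processes, the price paid by the leave-one-out
sampler is controlled by the dual total correlation $\DTC(X_0)$ of the target.
We give a short, self-contained proof of their theorem, with the same sampler
and the same assumption on the score. For step-size parameter $\kappa$, we obtain
\[
\KL(q_{T-t_N}\|p_{\mathrm{output}})\le
\KL(q_T\|q_{\mathrm{noise}})+e^{4\kappa}\escore+(e^{4\kappa}-1)\,\DTC(X_0).
\]
By Bayes' rule, the discretization error and the score error of a step are
bounded by quantities of the same kind: the drop, during that step, of a KL
divergence between two noised laws of one token. Every such divergence is a
nonnegative mixture of reciprocals of explicit convex functions of time. This
one observation controls both errors for both processes.
\end{abstract}

\setcounter{tocdepth}{2}
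\tableofcontents

\section{Introduction}

A discrete diffusion model generates a sequence by undoing a random corruption
of its tokens \citep{austin,campbell,lou}. Under masking corruption, a token is
final once it has been generated. Uniform and remasking corruption let the
sampler revise its choices. In each case one evaluation of the model updates all
$d$ positions independently, and one hopes to need far fewer than $d$
evaluations.

\subsection{Sampling efficiency and its proofs}

\citet[Theorem~1]{dhw} showed that $\widetilde O(\DTC(X_0)/\varepsilon)$ steps
of a leave-one-out sampler give KL error $O(\escore+\varepsilon)$ for both the
uniform and the remasking process. Their proof passes through thirteen auxiliary
statements. It embeds the sampler in continuous time and applies Girsanov's
theorem. It then writes the discretization error as a double integral of a mixed
derivative of mutual information, and bounds this by Gr\"onwall's inequality.
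The score error takes a separate computation.

For the uniform process, \citet{chenwang} independently found a more direct
treatment of the discretization error: apply the chain rule on the grid, bound
each step by a \emph{reverse data processing inequality}, and telescope the dual
total correlation. They too control the score error in a separate argument, and
they do not treat remasking. This suggests the following question:
\begin{center}
\emph{Can one elementary estimate control both errors, for both processes?}
\end{center}
We show that it can, and so obtain a short proof of the full theorem.

\subsection{A one-token perspective on the sampling error}

The dual total correlation of $X=(X^1,\dots,X^d)$ is \citep{han}
\[
\DTC(X)=H(X)-\sum_{i=1}^d H(X^i\mid X^{-i}).
\]
To update token $i$, the sampler predicts its clean value from the other tokens.
The prediction has two defects. It is learned rather than exact, and it is based
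on the other tokens \emph{before} their update rather than after. The first
defect causes the score error and the second the discretization error. Each
replaces one distribution on the vocabulary by another. It is therefore enough
to know how fast noise brings two such distributions together, a question in
which neither $d$ nor the target plays any role.

\subsection{Our main contributions}

\begin{itemize}
\item \textbf{One estimate for both errors.}
Lemma~\ref{lem:token} reads off two bounds from a single integral formula. One is
a reverse data processing inequality, and the other is a bound by the score
entropy. The two processes enter the formula only through a scalar function
$w_t$.
\item \textbf{A short proof of the full theorem.}
The only other ingredient is Proposition~\ref{prop:step}, which follows from
Bayes' rule and the chain rule. No reverse-time chain is constructed, no path
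measures are compared, and no differential inequality is solved.
\item \textbf{Explicit constants.}
The constants in Theorem~\ref{thm:main} depend on $\kappa$ alone, and the
coefficient of the score error tends to $1$ as $\kappa\to0$.
\end{itemize}

\subsection{Notation}

Write $[n]=\{1,\dots,n\}$. The vocabulary is $[S]$ with $S\ge2$. The vector
$x^{-i}$ is $x$ with coordinate $i$ deleted, and $x\odot_i b$ is $x$ with that
coordinate set to $b$. Distributions are row vectors, and those on $[S]$ are
extended by zero to auxiliary states. Logarithms are natural. We put
$\phi(x,y)=x\log(x/y)-x+y\ge0$, with $\phi(0,y)=y$ and $\phi(x,0)=\infty$ for
$x>0$.

We use only textbook properties of entropy and KL divergence \citep{cover}. In
particular, the chain rule and the fact that conditioning reduces entropy give
\begin{equation}\label{eq:han}
H(X\mid W)=\sum_i H(X^i\mid X^1,\dots,X^{i-1},W)\ge\sum_i H(X^i\mid X^{-i},W).
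\end{equation}
For constant $W$ this says $\DTC(X)\ge0$.

\subsection{Other related works}

\paragraph{Adaptive guarantees.}
For masking diffusion, bounds that adapt to the dependence in the target appear
in \citet{ccl}, \citet{lz} and \citet{dhwfirst}. \citet{wainwright} analyzes
noise with an arbitrary product reference law through mixed derivatives of
mutual information, and obtains bounds by both total correlation and dual total
correlation.

\paragraph{Closest arguments.}
Our treatment of the discretization error has the same outline as that of
\citet{chenwang}, and the use of reverse data processing for this purpose is due
to them. Their Theorem~3.1 concerns the uniform process, takes general score
estimates with a time-uniform error bound, and reaches the target without early
stopping. It neither contains nor is contained in the theorem proved here.

Splitting the error at the exact leave-one-out denoiser is due to \citet{dhw}.
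They also use integral Taylor remainders to compare losses at nearby times
(proof of their Proposition~4). Our formula~\eqref{eq:mixture} is a remainder of
this kind, written so that its weight does not depend on time. That score
entropy is the rate of decay of KL divergence is the classical entropy
dissipation identity; see, e.g., \citet[Lemma~9]{blunda}. No result of these
papers is assumed below.

\paragraph{Leave-one-out denoisers.}
For the uniform process the sampler is studied by \citet{gourevitch} and
\citet{noguerales}. The version that includes remasking is Algorithm~1 of
\citet{dhw}.

\section{Problem setup}

The setting is that of \citet{dhw}, written in terms of transition kernels.

\subsection{Continuous-time Markov chain}

\paragraph{Forward process.}
Let $X_0$ have an arbitrary law $q_0$ on $[S]^d$. Given $X_0$, the coordinates
evolve independently on a finite set $\cV\supseteq[S]$. Each jumps at rate one
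according to a stochastic matrix $Q$, so its transition kernel is
$K_t=e^{t(Q-I)}$. Let $q_t$ be the law of $X_t$. We consider two choices of $Q$,
with unlisted entries equal to zero.
\begin{enumerate}
\item \emph{Uniform process}: $\cV=[S]$ and $Q(a,b)=1/S$ for all $a,b$.
\item \emph{Remasking process}: $\cV=[S]\cup\{\MASK,\REMASK\}$, $0<p_M\le1$,
$Q(\MASK,\MASK)=1$, and for $a\in[S]$,
\[
Q(a,\MASK)=p_M,\qquad Q(a,\REMASK)=1-p_M,\qquad Q(\REMASK,a)=1/S.
\]
The case $p_M=1$ is the \emph{masking process}.
\end{enumerate}

\paragraph{The law of one token.}
For a distribution $\sigma$ on $[S]$, the entries of $\sigma K_t$ outside $[S]$
do not depend on $\sigma$. For $b\in[S]$, with $\rho=\sqrt{1-p_M}$,
\begin{equation}\label{eq:kernel}
(\sigma K_t)(b)=e^{-t}\bigl(\sigma(b)+w_t\bigr),\qquad
w_t=\begin{cases}(e^t-1)/S&\text{(uniform)},\\
(\cosh(\rho t)-1)/S&\text{(remasking)}.\end{cases}
\end{equation}
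The function $w$ is nonnegative, nondecreasing and convex on $[0,\infty)$, and
\begin{equation}\label{eq:growth}
w_\ell\le e^{3\kappa}w_u\qquad\text{whenever }0<\ell-u\le\kappa\min(1,u).
\end{equation}
Except for the masking process, every entry of $\sigma K_t$ is positive when
$t>0$. Appendix~\ref{app:forward} checks these facts.

\subsection{Learning the reverse process}\label{sec:learning}

Fix a grid $0=t_0<\dots<t_N<T$. For each time $\ell=T-t_k$ with $k<N$ and each
$i\in[d]$, we are given a \emph{leave-one-out denoiser} $\hat\pi^i_\ell$. It maps
$x^{-i}\in\cV^{d-1}$ to a distribution on $[S]$ that estimates
$\Law(X_0^i\mid X_\ell^{-i}=x^{-i})$. The true and estimated scores are
\[
s_\ell(x\odot_i b,x)=\frac{q_\ell(x\odot_i b)}{q_\ell(x)},\qquad
\hat s_\ell(x\odot_i b,x)=
\frac{(\hat\pi^i_\ell(x^{-i})K_\ell)(b)}{(\hat\pi^i_\ell(x^{-i})K_\ell)(x^i)}.
\]
They are compared by the score entropy loss of \citet{lou},
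\begin{equation}\label{eq:loss}
\LSE(\ell)=\E_{x\sim q_\ell}\sum_{i\in[d]}\sum_{b\ne x^i}Q(b,x^i)\,
\phi\bigl(s_\ell(x\odot_i b,x),\hat s_\ell(x\odot_i b,x)\bigr).
\end{equation}

\begin{assumption}\label{asm:score}
$\sum_{k=0}^{N-1}(t_{k+1}-t_k)\,\LSE(T-t_k)\le\escore<\infty$.
\end{assumption}

\section{Sampling with leave-one-out denoisers}

\subsection{Leave-one-out sampler}

Let $0\le u<\ell$. Suppose that one token starts from the law $\sigma$ and is
found in state $a$ at time $\ell$. Its conditional law at time $u$ is then
\begin{equation}\label{eq:bridge}
B_\sigma(b\mid a)=\frac{(\sigma K_u)(b)\,K_{\ell-u}(b,a)}{(\sigma K_\ell)(a)}.
\end{equation}
If the denominator vanishes, we let $B_\sigma(\cdot\mid a)$ be an arbitrary
distribution. The sampler applies this rule to every token, with the learned
denoiser as $\sigma$.

\begin{algo}[Leave-one-out sampler]\label{alg:sampler}
Draw $x_T\sim q_{\mathrm{noise}}$. For $k=0,\dots,N-1$, set $\ell=T-t_k$ and
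$u=T-t_{k+1}$, and draw independently for all $i\in[d]$
\[
x_u^i\sim B_{\hat\pi^i_\ell(x_\ell^{-i})}(\,\cdot\mid x_\ell^i).
\]
Return $x_{T-t_N}$.
\end{algo}

We write $\hat q_t$ for the law of $x_t$, and $p_{\mathrm{output}}=\hat q_{T-t_N}$.

\subsection{Look-ahead denoiser}\label{sec:lookahead}

On an interval $[u,\ell]$ we compare three random distributions on $[S]$:
\[
\alpha_i=\Law(X_0^i\mid X_u^{-i}),\qquad
\beta_i=\Law(X_0^i\mid X_\ell^{-i}),\qquad
\hat\beta_i=\hat\pi^i_\ell(X_\ell^{-i}).
\]
We call them the \emph{look-ahead}, \emph{exact} and \emph{learned} denoisers.
The first sees the other tokens as they will be after the reverse step. The last
is defined when $[u,\ell]$ is a step of Algorithm~\ref{alg:sampler}.

Given $X_0^i$, the path of token $i$ is independent of the other paths. Also,
$X_\ell^{-i}$ is obtained from $X_u^{-i}$ by fresh noise, so
$\Law(X_0^i\mid X_u^{-i},X_\ell^{-i})=\alpha_i$. Hence:
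\begin{itemize}
\item[$(\ast)$] Given $(X_u^{-i},X_\ell^{-i})$, the path $(X_t^i)_{t\ge0}$ is a
Markov chain with kernels $K_t$ and initial law $\alpha_i$. Given $X_\ell^{-i}$
alone, it is such a chain with initial law $\beta_i$.
\end{itemize}
In particular, conditioning the $i$-th term of \eqref{eq:loss} on $X_\ell^{-i}$
gives
\begin{equation}\label{eq:J}
\LSE(\ell)=\sum_i\E\,J(\beta_iK_\ell,\hat\beta_iK_\ell),\qquad
J(p,\hat p):=\E_{a\sim p}\sum_{b\ne a}Q(b,a)\,
\phi\Bigl(\frac{p(b)}{p(a)},\frac{\hat p(b)}{\hat p(a)}\Bigr).
\end{equation}
Keeping the three denoisers fixed, we measure their differences after noise of
duration $t$:
\[
G(t)=\sum_i\E\,\KL(\alpha_iK_t\|\beta_iK_t),\qquad
F(t)=\sum_i\E\,\KL(\beta_iK_t\|\hat\beta_iK_t).
\]
Both are finite for $t>0$. This needs an argument only for the masking process.
There $\alpha_i\ll\beta_i$ almost surely, since
$\beta_i=\E[\alpha_i\mid X_\ell^{-i}]$. Also $\beta_i\ll\hat\beta_i$ almost
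surely, since otherwise the term $a=\MASK$ in \eqref{eq:J} is infinite, contrary
to Assumption~\ref{asm:score}.

\section{Main results}

The following is Theorem~1 of \citet{dhw} with explicit constants. Complete
proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
Consider the uniform or remasking process. Let $0=t_0<\dots<t_N=T-\delta$ with
$\delta>0$. Suppose that, for some $\kappa>0$, every step satisfies
$t_{k+1}-t_k\le\kappa\min(1,T-t_{k+1})$. Under Assumption~\ref{asm:score},
Algorithm~\ref{alg:sampler} with any initial law $q_{\mathrm{noise}}$ satisfies
\begin{equation}\label{eq:main}
\KL(q_\delta\|p_{\mathrm{output}})\le
\KL(q_T\|q_{\mathrm{noise}})+e^{4\kappa}\escore+(e^{4\kappa}-1)\,\DTC(X_0).
\end{equation}
In particular, given $\varepsilon>0$ and $\delta\in(0,1)$, take
$T=\max\{1,\log(\varepsilon^{-1}d\log S)\}$ and
$q_{\mathrm{noise}}=(\mathrm{Unif}([S])K_T)^{\otimes d}$. Then there is a grid
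with
\[
N=O\Bigl(\Bigl(1+\frac{\DTC(X_0)}{\varepsilon}\Bigr)
\Bigl(T+\log\frac1\delta\Bigr)\Bigr)
\]
steps on which Assumption~\ref{asm:score} implies
$\KL(q_\delta\|p_{\mathrm{output}})\le8\escore+14\varepsilon$.
\end{theorem}

For $\kappa<1$ we have $e^{4\kappa}-1\le(e^4-1)\kappa$, so the last two terms of
\eqref{eq:main} are $O(\escore+\kappa\,\DTC(X_0))$ with an absolute constant.
The step count is the one written $\widetilde O(\DTC(X_0)/\varepsilon)$ by
\citet{dhw}. The term $\log(1/\delta)$ and the additive $1$ are implicit there,
since their grid condition with $\kappa<1$ forces both.

\begin{proof}[Proof sketch]
A step adds at most the drop of $G$ plus the drop of $F$ to the error
(Proposition~\ref{prop:step}). By Lemma~\ref{lem:token}, the first drop is
$O(\kappa)\,G(\ell)$ and the second is $O(\ell-u)\,\LSE(\ell)$. Finally,
$G(\ell)$ is at most the decrease of dual total correlation from $u$ to $\ell$,
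and these decreases telescope.
\end{proof}

The first ingredient reduces the problem to single tokens.

\begin{proposition}\label{prop:step}
For any $0\le u<\ell$,
\begin{equation}\label{eq:budget}
0\le G(\ell)\le\DTC(X_u)-\DTC(X_\ell).
\end{equation}
If $[u,\ell]$ is a step of Algorithm~\ref{alg:sampler} and
Assumption~\ref{asm:score} holds, then
\begin{equation}\label{eq:step}
\KL(q_u\|\hat q_u)\le\KL(q_\ell\|\hat q_\ell)+[G(u)-G(\ell)]+[F(u)-F(\ell)].
\end{equation}
\end{proposition}

The second bounds the drop for one token.

\begin{lemma}\label{lem:token}
Let $\sigma,\hat\sigma$ be distributions on $[S]$ for which
$f(t)=\KL(\sigma K_t\|\hat\sigma K_t)$ is finite when $t>0$. Then
$f(t)\le e^{-t}f(0)$. Moreover, if $0<\ell-u\le\kappa\min(1,u)$, then
\[
f(u)-f(\ell)\le\min\Bigl\{(e^{4\kappa}-1)f(\ell),\;
e^{4\kappa}(\ell-u)\,J(\sigma K_\ell,\hat\sigma K_\ell)\Bigr\}.
\]
\end{lemma}

We apply the lemma twice on each step of the grid in Theorem~\ref{thm:main},
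taking expectations and summing over $i$.

\paragraph{Discretization error.}
The first bound for the pairs $(\alpha_i,\beta_i)$, followed by
\eqref{eq:budget}, gives
\begin{equation}\label{eq:discr}
G(u)-G(\ell)\le(e^{4\kappa}-1)\bigl(\DTC(X_u)-\DTC(X_\ell)\bigr).
\end{equation}

\paragraph{Approximation error.}
The second bound for the pairs $(\beta_i,\hat\beta_i)$, followed by
\eqref{eq:J}, gives
\begin{equation}\label{eq:approx}
F(u)-F(\ell)\le e^{4\kappa}(\ell-u)\,\LSE(\ell).
\end{equation}

\section{Discussion}

The proof treats an outdated context as one more error in the denoiser. The
target distribution enters through Proposition~\ref{prop:step}, whose proof uses
only that the tokens are noised independently. The form of the noise enters
through Lemma~\ref{lem:token}. We close with two consequences and a question.
\begin{itemize}
\item Using the first bound of the lemma for $F$ gives
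$F(u)-F(\ell)\le(e^{4\kappa}-1)e^{-\ell}\sum_i\E\,\KL(\beta_i\|\hat\beta_i)$.
This is the analogue of the cross-entropy bound in \citet[Theorem~3]{dhw}.
\item The proof of the lemma can be run separately for each symbol $b$, so $w_t$
may depend on $b$. Thus \eqref{eq:main} also holds when $Q(a,b)=\nu(b)$ for any
positive distribution $\nu$ on $[S]$, where $w_t(b)=(e^t-1)\nu(b)$.
\item When a jump remembers its starting token, as for discrete Gaussian noise,
\eqref{eq:kernel} fails. Which such kernels still satisfy a version of
Lemma~\ref{lem:token}?
\end{itemize}

\appendix

\section{Details on the forward processes}\label{app:forward}

We have $\sigma K_t=e^{-t}\bigl(\sigma+\sum_{n\ge1}\frac{t^n}{n!}\sigma Q^n\bigr)$.
The rows of $Q$ indexed by $[S]$ are equal, so $\sigma Q^n$ does not depend on
$\sigma$ for $n\ge1$. Its value at $b\in[S]$ is $1/S$ for the uniform process.
For the remasking process it is $\rho^n/S$ when $n$ is even and $0$ when $n$ is
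odd. Summing gives \eqref{eq:kernel}. Outside the masking case, every state is
reachable from every token in at most two jumps, which gives positivity.

For \eqref{eq:growth}, write $Sw_t$ as $e^t(1-e^{-t})$ or as
$\frac12e^{\rho t}(1-e^{-\rho t})^2$. Since $(1-e^{-ct})/t$ is nonincreasing in
$t>0$ for each $c\ge0$, in both cases
\[
w_\ell\le e^{\ell-u}(\ell/u)^2w_u\le e^\kappa(1+\kappa)^2w_u\le e^{3\kappa}w_u.
\]

\section{Proof of our main results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Insert \eqref{eq:discr} and \eqref{eq:approx} into \eqref{eq:step} and iterate
over the steps. By Assumption~\ref{asm:score},
\[
\KL(q_\delta\|p_{\mathrm{output}})\le\KL(q_T\|q_{\mathrm{noise}})
+e^{4\kappa}\escore+(e^{4\kappa}-1)\bigl(\DTC(X_\delta)-\DTC(X_T)\bigr).
\]
Here $\DTC(X_T)\ge0$ by \eqref{eq:han}, and $\DTC(X_\delta)\le\DTC(X_0)$ by
\eqref{eq:budget} on $[0,\delta]$. This proves \eqref{eq:main}.

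For the second claim, convexity of KL divergence and the bound
$f(T)\le e^{-T}f(0)$ give
\[
\KL(q_T\|q_{\mathrm{noise}})\le
\E\sum_i\KL\bigl(K_T(X_0^i,\cdot)\,\big\|\,\mathrm{Unif}([S])K_T\bigr)
\le de^{-T}\log S\le\varepsilon.
\]
Take $\kappa=\varepsilon/(2\varepsilon+\DTC(X_0))\le1/2$. Then $e^{4\kappa}\le8$
and $e^{4\kappa}-1\le13\kappa$, so the right side of \eqref{eq:main} is at most
$8\escore+14\varepsilon$. To build the grid, put $\tau_0=\delta$ and
$\tau_{j+1}=\min\{T,\tau_j+\kappa\min(1,\tau_j)\}$. This sequence first reaches
$T$ at an index
\[
N\le\Bigl\lceil\frac{\log(1/\delta)}{\log(1+\kappa)}\Bigr\rceil
+\Bigl\lceil\frac T\kappa\Bigr\rceil
=O\Bigl(\frac{T+\log(1/\delta)}{\kappa}\Bigr),
\]
and $t_k=T-\tau_{N-k}$ is the required grid. \qed

\subsection{Proof of Proposition~\ref{prop:step}}

For $\sigma\in\{\alpha,\beta,\hat\beta\}$ and $t\in\{u,\ell\}$, define
\[
C_t(\sigma)=\E\log\frac{q_t(X_t)}{\prod_i(\sigma_iK_t)(X_t^i)}
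=-H(X_t)-\sum_i\E\log(\sigma_iK_t)(X_t^i).
\]
By $(\ast)$, the law of $X_t^i$ is $\alpha_iK_t$ given $(X_u^{-i},X_\ell^{-i})$,
hence also given $X_u^{-i}$ alone, and it is $\beta_iK_t$ given $X_\ell^{-i}$.
Therefore
\begin{align}
C_u(\alpha)&=-\DTC(X_u),& C_\ell(\beta)&=-\DTC(X_\ell),\label{eq:values}\\
C_t(\beta)&=C_t(\alpha)+G(t),& C_t(\hat\beta)&=C_t(\beta)+F(t).\label{eq:gaps}
\end{align}
The true reverse kernel is
\[
P(x\mid y):=\Pr(X_u=x\mid X_\ell=y)
=\frac{q_u(x)\prod_iK_{\ell-u}(x^i,y^i)}{q_\ell(y)}.
\]
When we divide it by a product of kernels \eqref{eq:bridge}, the factors
$K_{\ell-u}$ cancel:
\begin{equation}\label{eq:cancel}
\E\log\frac{P(X_u\mid X_\ell)}{\prod_iB_{\sigma_i}(X_u^i\mid X_\ell^i)}
=C_u(\sigma)-C_\ell(\sigma).
\end{equation}
We use this identity twice.

First take $\sigma=\alpha$. By $(\ast)$, $B_{\alpha_i}(\cdot\mid X_\ell^i)$ is
the law of $X_u^i$ given $(X_u^{-i},X_\ell)$. So \eqref{eq:han} gives
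\begin{equation}\label{eq:ahead}
C_u(\alpha)-C_\ell(\alpha)
=\sum_iH(X_u^i\mid X_u^{-i},X_\ell)-H(X_u\mid X_\ell)\le0.
\end{equation}
Hence $0\le G(\ell)=C_\ell(\beta)-C_\ell(\alpha)\le C_\ell(\beta)-C_u(\alpha)$,
which is \eqref{eq:budget} by \eqref{eq:values}. This part does not involve
$\hat\beta$, and it holds for all $0\le u<\ell$.

Next take $\sigma=\hat\beta$. The denominator in \eqref{eq:cancel} is then the
transition kernel of the sampler. Apply the chain rule to the KL divergence
between the laws of $(X_\ell,X_u)$ and $(x_\ell,x_u)$, which is at least the
divergence between their second marginals. This gives
\[
\KL(q_u\|\hat q_u)\le\KL(q_\ell\|\hat q_\ell)+C_u(\hat\beta)-C_\ell(\hat\beta).
\]
Substituting $C_t(\hat\beta)=C_t(\alpha)+G(t)+F(t)$ from \eqref{eq:gaps} and
using \eqref{eq:ahead} yields \eqref{eq:step}. \qed

\subsection{Proof of Lemma~\ref{lem:token}}

Start from the elementary identity
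\[
(x+w)\log\frac{x+w}{y+w}-(x-y)=\int_y^x\frac{x-z}{z+w}\,dz\qquad(x,y,w\ge0).
\]
Put $x=\sigma(b)$, $y=\hat\sigma(b)$ and $w=w_t$, and sum over $b\in[S]$. The
terms $x-y$ sum to zero, and states outside $[S]$ contribute nothing to $f$. By
\eqref{eq:kernel},
\begin{equation}\label{eq:mixture}
f(t)=\int_0^1\frac{g(z)}{m_z(t)}\,dz,\qquad m_z(t)=e^t(z+w_t),
\end{equation}
where
$g(z)=\sum_{b\in[S]}|\sigma(b)-z|\,
\mathbf 1\{z\text{ lies between }\sigma(b)\text{ and }\hat\sigma(b)\}$
is nonnegative and does not depend on $t$. Since $m_z(t)\ge e^tm_z(0)$, we get
$f(t)\le e^{-t}f(0)$.

Fix $z>0$ and write $m=m_z$. This function is convex, being a product of
nonnegative nondecreasing convex functions. By \eqref{eq:growth},
$m(\ell)\le e^{4\kappa}m(u)$. Hence
\begin{align*}
\frac1{m(u)}-\frac1{m(\ell)}
&=\Bigl(\frac{m(\ell)}{m(u)}-1\Bigr)\frac1{m(\ell)}
\le\frac{e^{4\kappa}-1}{m(\ell)},\\
\frac1{m(u)}-\frac1{m(\ell)}
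&=\frac{m(\ell)}{m(u)}\cdot\frac{m(\ell)-m(u)}{m(\ell)^2}
\le e^{4\kappa}(\ell-u)\frac{m'(\ell)}{m(\ell)^2}.
\end{align*}
Integrating against $g$ gives
\[
f(u)-f(\ell)\le\min\bigl\{(e^{4\kappa}-1)f(\ell),\;
-e^{4\kappa}(\ell-u)f'(\ell)\bigr\}.
\]
Differentiation under the integral in \eqref{eq:mixture} is valid: either
$w_\ell>0$ and $m_z$ is bounded away from zero near $\ell$, or $w\equiv0$ and
$e^{-t}$ factors out.

It remains to check the dissipation identity $-f'(\ell)=J(p,\hat p)$, where
$p=\sigma K_\ell$ and $\hat p=\hat\sigma K_\ell$. Outside the masking case,
$r=p/\hat p$ is positive and finite. The time derivatives of $p$ and $\hat p$
are $p(Q-I)$ and $\hat p(Q-I)$, and each has total mass zero. So
\begin{align*}
-f'(\ell)
&=\sum_a r(a)\,(\hat pQ-\hat p)(a)-\sum_a(pQ-p)(a)\log r(a)\\
&=\sum_{a,b}p(b)\,Q(b,a)\Bigl[\frac{r(a)}{r(b)}-1-\log\frac{r(a)}{r(b)}\Bigr]
=J(p,\hat p).
\end{align*}
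In the masking case $f(t)=e^{-t}f(0)$. Only the terms with $a=\MASK$ and
$b\in[S]$ contribute to $J$, and $p(\MASK)=\hat p(\MASK)$. Since $\phi$ is
homogeneous of degree one,
$J(p,\hat p)=\sum_{b\in[S]}\phi(p(b),\hat p(b))=f(\ell)=-f'(\ell)$. \qed

\end{document}
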